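\documentclass[12pt]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\square$}

\title{\LARGE\bf Efficient fractional imputation using Gaussian mixture models: a sharp condition for $\sqrt n$-consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian mixtures are a convenient imputation model when several variables are missing at random. \citet{SK} state that the resulting fractional imputation estimator is $\sqrt n$-consistent if $G$ components approximate the true density to order $G^{-1/\gamma}$ with $\gamma<2$. We show that, for approximation in Hellinger distance and an estimating function with $q>2$ moments, the threshold is $\gamma=2-4/q$. Below it, under positivity and a stability condition, a sequentially calibrated fractional imputation estimator is asymptotically normal and semiparametrically efficient. The missing patterns may be nonmonotone, the response probabilities need only be measurable, and the density need not be smooth or bounded. Above the threshold, no estimator is $\sqrt n$-consistent throughout the model. For every $\gamma>0$ our estimator attains the minimax exponent, which is $\min\{1/2,\,2(1-1/q)/(2+\gamma),\,1/\gamma\}$.
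\end{abstract}

\section{Introduction}\label{sec:intro}

Surveys and clinical studies seldom yield a complete record for every unit, and different units lose different items. Fractional imputation \citep{Kim} fills each incomplete record with several weighted draws from a fitted joint model, so its validity rests on that model. \citet{SK} proposed a Gaussian mixture with a growing number of components for this purpose; the published version is \citet{SKL}. Their main result, Theorem 4.3 of the 2018 version, concerns a density that $G$ components approximate to order $G^{-1/\gamma}$. It asserts $\sqrt n$-consistency and asymptotic normality when $\gamma<2$ and the estimating function has a second moment. The statement is attractive because it needs neither a model for the response probabilities nor any smoothness of them. However, it leaves the limiting variance unidentified, and its expansion omits the error of the fitted mixture (Remark \ref{rk1}).

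For nonmonotone data missing at random, the efficiency bound goes back to \citet{RRZ}, and \citet{STT} give weighting estimators under a parametric response model. Recently \citet{CN} and \citet{Zou} obtained nonparametric rates for the density without such a model. The latter show that a Gaussian mixture with a BIC penalty is minimax over H\"older classes up to logarithmic factors. These rates are slower than $n^{-1/2}$ and do not by themselves give a limit law for a mean or a proportion.

More is known when a single outcome is missing and the covariates are complete. Some restriction on the model is necessary \citep{RR}. The required H\"older smoothness is studied by \citet{R09,R17}, and the required approximate sparsity by \citet{BCNZ}. The closest result to ours is that of \citet{HW}, who obtain efficiency with no smoothness of the response probability when the regression error lies in a bounded Donsker class. Their weights are computed conditionally on the covariates and response indicators. With nonmonotone patterns there need not be any completely observed variable to condition on.

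In this paper we determine when Gaussian mixture approximation permits $\sqrt n$-inference. We construct a calibrated fractional imputation estimator that is efficient for $\gamma<2-4/q$, where $q$ is the number of moments of the estimating function. We bound its risk for every $\gamma$, uniformly over all response mechanisms whose probability of a complete record exceeds a given constant. We also prove a lower bound with the same exponent. In particular, a second moment is not enough for any $\gamma>0$, whatever estimator is used. To our knowledge, both the efficiency result and this trade-off between $\gamma$ and $q$ are new.

Several ideas are borrowed. We balance against the possible errors of a pilot fit, as \citet{HW} do. The balancing is sequential and uses the minimax and betting arguments of approachability \citep{Bl} and defensive forecasting \citep{VTS}, with a betting factor like that of \citet{Ca}. Sequentially built corrections also appear in \citet{LvdL} and \citet{DMST}. The pilot fit is analysed in the manner of \citet{BC}. The lower bound matches moments over many cells, as in \citet{Zeng}.

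Section \ref{sec:setup} fixes the notation and Section \ref{sec:prop} describes the estimator. Section \ref{sec:theory} states the upper and lower bounds for a mean, and Section \ref{sec:ext} treats general estimating equations. Limitations are discussed in Section \ref{sec:disc}. All proofs are in the Appendix.

\section{Basic Setup}\label{sec:setup}

Let $Y=(y_1,\ldots,y_p)$ have density $f_0$ on $\mathbb R^p$. A pattern is a subset $r$ of $[p]=\{1,\ldots,p\}$, and $Y_r$ is the corresponding subvector. The response pattern $R$ takes values in a known family $\mathcal R$ containing $[p]$. We observe $n$ independent copies $O_1,\ldots,O_n$ of $O=(R,Y_R)$. Until Section \ref{sec:ext} the parameter is $\theta_0=E\{U(Y)\}$ for a given real function $U$.

Fix $c\in(0,1)$. Let $\Pi$ be the convex set of all families $\pi=(\pi_r)_{r\in\mathcal R}$ of nonnegative measurable functions on $\mathbb R^p$ such that
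\[
\pi_r(y)\text{ depends only on }y_r,\qquad \sum_{r\in\mathcal R}\pi_r=1,\qquad \pi_{[p]}\ge c .
\]
These are the missing-at-random mechanisms $\pr(R=r\mid Y)=\pi_r(Y)$ under which a complete record has probability at least $c$.

Write $E_rh=E\{h(Y)\mid Y_r\}$, and let $\|\cdot\|_{0,s}$ be the norm of $L_s(f_0)$. The information operator is
\[
A_\pi h=\sum_{r\in\mathcal R}\pi_rE_rh=E[E\{h(Y)\mid O\}\mid Y].
\]
It preserves means and is a contraction on every $L_s(f_0)$. Since $E(kA_\pi h)=E\{E(k\mid O)E(h\mid O)\}$, it is self-adjoint on $L_2(f_0)$, with $cI\le A_\pi\le I$. The efficient influence function for $\theta_0$ in the nonparametric model and the efficiency bound are
\begin{equation}\label{eif}
\psi(O)=E\{(A_\pi^{-1}U)(Y)\mid O\}-\theta_0,\qquad V=E\{\psi(O)^2\};
\end{equation}
see \citet{RRZ} and \citet[\S25.5]{vdV}. We use the Hellinger distance, given by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

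\begin{remark}\label{rk1}\rm
Theorem 4.3 of \citet{SK} equates the imputed estimating function with $J_1=n^{-1}\sum_iE\{U(Y_i)-\theta_0\mid O_i\}$ up to $o_p(n^{-1/2})$. This fails in general. Take $p=1$ and $U(y)=y$, with $y$ missing completely at random with probability $1/2$. At a fixed point of the exact EM algorithm, for any $G$, the mean of the fitted mixture equals the mean $\bar y$ of the $n_1$ respondents. The imputed estimating function is then $\bar y-\theta_0$, whereas $J_1=(n_1/n)(\bar y-\theta_0)$. The difference has exact order $n^{-1/2}$. Our expansion therefore uses \eqref{eif} in place of $J_1$.
\end{remark}

\section{Proposed method}\label{sec:prop}

Let $q>2$ and $\gamma>0$ be the exponents in the assumptions of Section \ref{sec:theory}, and let $n$ be large. Put $\ell=\log n$ and
\begin{equation}\label{tune}
\epsilon=\max\{\ell^4n^{-1/(2+\gamma)},\ \ell^{-5}n^{-q/(4q-4)}\},\qquad T=\epsilon^{-2/q}.
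\end{equation}
If $\gamma<2-4/q$, the second term is eventually the larger, so $\gamma$ need not be known. Write $[x]_T=\max\{-T,\min(x,T)\}$ and $\bar U=[U]_T$. We reserve the last $n_0=\lfloor n/\ell\rfloor$ records for fitting the mixture, and set $N=n-n_0$.

Let $\mathcal M(G,B)$ be the set of mixtures of at most $G$ normal densities whose means have norm at most $B$ and whose covariance eigenvalues lie in $[1/B,B]$. Take $B=e^{2\ell^2}$. For $G\le n$, discretizing all parameters at mesh $(nB)^{-C}$, with $C$ depending on $p$, gives an $n^{-1}$-net of $\mathcal M(G,B)$ in the distance $H$. Replace each member $g$ of the net by $(1-n^{-2})g+n^{-2}\varphi_\circ$, where $\varphi_\circ$ is the $N(0,B^3I)$ density. The resulting set $\mathcal N_G$ comes within $3/n$ of every element of $\mathcal M(G,B)$, and $\log|\mathcal N_G|\le CG\ell^2$.

\begin{itemize}
\item[]\textit{M-step}: With $g_r$ the marginal density of $Y_r$ under $g$, let $(\hat G,\hat f)$ maximize
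\[
\sum_{i=N+1}^n\log g_{R_i}(Y_{i,R_i})-G\ell^6\qquad\text{over }G\le n,\ g\in\mathcal N_G .
\]
\end{itemize}

Define $\hat E_r$ and $\hat A_\pi$ as above, with $\hat f$ in place of $f_0$. Let $\ip hk=\int hk\hat f$, and let $\|\cdot\|_s$ be the norm of $L_s(\hat f)$. The imputed value of a function $h$ is $h^*(O)=(\hat E_Rh)(Y_R)$. For fixed $\hat f$ and bounded $h$, we have $E\{h^*(O)\}=\int(\hat A_\pi h)f_0$ and $\ip{\hat A_\pi h}1=\ip h1$. Hence
\begin{equation}\label{bias}
E\{h^*(O)\}+\ip{\bar U-h}1-\int\bar Uf_0=\int(\hat A_\pi h-\bar U)(f_0-\hat f).
\end{equation}
Ordinary fractional imputation corresponds to $h=\bar U$. The bias \eqref{bias} vanishes at $h=\hat A_\pi^{-1}\bar U$, but $\pi$ is unknown and may be arbitrarily rough. We instead choose $h_1,h_2,\ldots$ so that the average of the residuals $\hat A_\pi h_t-\bar U$ is nearly orthogonal to the possible directions of $f_0-\hat f$. Each $h_t$ is taken from
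\[
\mathcal H=\{h:\ \|h\|_\infty\le T,\ \|h\|_q\le\ell\}.
\]

The directions are represented by a finite list of \emph{controls} $k$, each with a \emph{level} $u=u(k)$. Let $u_j=2^j\epsilon^2$ and $G_j=\lceil nu_j\rceil$ for $0\le j\le J$, where $J$ is the largest index with $u_J\le1$. There are three kinds of controls.
\begin{enumerate}
\item At level $u_j$, for $g\in\mathcal N_{G_j}$ and $g'\in\mathcal N_{G_{j-1}}$ with $g\ne g'$,
\[
k=\pm u_j^{1/q}\,[u_j^{1/2}d]_1,\qquad d=\frac{\sqrt g-\sqrt{g'}}{H(g,g')\,\hat f^{1/2}} .
\]
When $j=0$ we take $g'=\hat f$.
\item At level $u_0$, the functions $k=\pm\epsilon^{1+2/q}b_l$ for $l\le n$. Here $b_1,b_2,\ldots$ enumerates the indicators of rectangles with rational corners.
\item At level $u_0$, the single control $k=-\epsilon^{1+2/q}h/\ell$. It varies with $h\in\mathcal H$, and for record $t$ it is evaluated at $h=h_t$.
\end{enumerate}
The first kind removes the bias. The other two make the variance efficient. Every control satisfies
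\begin{equation}\label{size}
\epsilon^2\le u\le1,\qquad\|k\|_\infty\le u^{1/q},\qquad\|k\|_2\le u^{1/2+1/q}.
\end{equation}
For $t=1,\ldots,N$, carry out the following steps.
\begin{itemize}
\item[]\textit{W-step}: Give each control the weight
\[
W_t(k)=e^{-(n+t)u\ell^3}\prod_{i<t}\{1+x_i(k)+x_i(k)^2\},
\]
where $x_i(k)=\ip{\bar U}k-h_i^*(O_i)k^*(O_i)$ is its imbalance on record $i$.
\item[]\textit{C-step}: Choose $h_t\in\mathcal H$ to maximize $\inf_{\pi'\in\Pi}F_t(h,\pi')$ to within $\epsilon^2\sum_kW_t(k)$, where
\[
F_t(h,\pi')=\sum_kW_t(k)\ip{\hat A_{\pi'}h-\bar U}k .
\]
The criterion is $L_2$-continuous in $h$. To make the choice measurable, take the first acceptable element of a fixed countable dense subset of $\mathcal H$.
\item[]\textit{I-step}: Draw $M$ independent completions $Y_t^{*(1)},\ldots,Y_t^{*(M)}$ of record $t$ from $\hat f$ given its observed part, with fractional weights $w_{tj}^*=1/M$. Put $\tilde h_t=\sum_jw_{tj}^*h_t(Y_t^{*(j)})$.
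\end{itemize}
The calibrated fractional imputation estimator is
\begin{equation}\label{est}
\hat\theta=\frac1N\sum_{t=1}^N\big\{\tilde h_t+\ip{\bar U-h_t}1\big\}.
\end{equation}

\begin{remark}\rm
Variance estimation needs no replication. We estimate $V$ by the sample variance $\hat V$ of $\tilde h_1,\ldots,\tilde h_N$.
\end{remark}

\section{Asymptotic theory}\label{sec:theory}

Fix $\gamma>0$, $q\in(2,\infty)$ and $C_0\ge1$. Let $\mathcal P$ be the set of pairs $(f_0,\pi)$ that satisfy the following assumptions.
\begin{itemize}
\item[](\textit{A1}) The response mechanism $\pi$ belongs to $\Pi$.
\item[](\textit{A2}) For each $G\ge1$, some $g\in\mathcal M(G,C_0e^{\log^2G})$ has $H(f_0,g)\le C_0G^{-1/\gamma}$.
\item[](\textit{A3}) $\|U\|_{0,q}\le C_0$.
\item[](\textit{A4}) $\|A_{\pi'}^{-1}v\|_{0,q}\le C_0\|v\|_{0,q}$ for all $v\in L_q(f_0)$ and $\pi'\in\Pi$.
\end{itemize}

Assumption (\textit{A1}) includes positivity, which \citet{SK} do not impose. Some such condition is needed to identify $\theta_0$ nonparametrically. Assumption (\textit{A2}) is their approximation hypothesis, with the Hellinger distance in place of a weighted $L_1$ distance and with component-specific covariances allowed. The bound on the parameters permits any polynomial growth in $G$. The $\beta$-H\"older densities of \citet{STG} satisfy (\textit{A2}) for every $\gamma>p/\beta$. So does any countable normal mixture whose $g$th component has weight $O(g^{-1-2/\gamma})$ and lies in $\mathcal M(1,Cg^C)$. Such a density can be unbounded on every open set.

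Assumption (\textit{A4}) passes the $q$ moments of $U$ on to the efficient influence function. The next lemma verifies it under primitive conditions.

\begin{lemma}\label{lem:stab}
Assumption (\textit{A4}) holds, for a suitable $C_0$, in each of the following cases.
\begin{itemize}
\item[(a)] $(1-c)2^{1-2/q}<1$, with $f_0$ and $\mathcal R$ arbitrary. This covers every $q$ if $c\ge1/2$, and some $q>2$ for every $c$.
\item[(b)] $\mathcal R$ is totally ordered by inclusion, with $f_0$, $c$ and $q$ arbitrary.
\item[(c)] Possibly after strictly increasing transformations of the coordinates, $f_0=e^w\varphi_\Sigma$, where $\varphi_\Sigma$ is a nonsingular normal density and $|w(y)-w(y')|\le\Lambda(1+|y-y'|)$ for some $\Lambda$. Here $\mathcal R$, $c$ and $q$ are arbitrary.
\end{itemize}
In cases (a) and (b) the constant depends only on $(p,c,q)$.
\end{lemma}

Case (c) contains every finite or infinite normal mixture with a common covariance and bounded means. It also contains every density within constant factors of such a mixture, and every density on a cube that is bounded away from zero and infinity.

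We next give the accuracy of the fitted mixture. This lemma is of the same type as the results of \citet{Zou}; we need a version that assumes only Hellinger approximation.

\begin{lemma}\label{lem:pilot}
Under (\textit{A1})--(\textit{A2}), $\pr\{H(\hat f,f_0)>\epsilon\}\le n^{-3}$ for all $n$ beyond a bound depending only on $(p,c,\gamma,C_0)$.
\end{lemma}

To state the main result, define
\[
\rho=\min\left\{\frac{2(1-1/q)}{2+\gamma},\ \frac1\gamma\right\}.
\]
Note that $\rho>1/2$ if and only if $\gamma<2-4/q$.

\begin{theorem}\label{thm:main}
(i) There is a constant $C$, depending only on $(p,c,\gamma,q,C_0)$, such that for all $M\ge1$ and $n\ge C$,
\[
\sup_{(f_0,\pi)\in\mathcal P}E|\hat\theta-\theta_0|\le C\{n^{-1/2}+(\log n)^{12}n^{-\rho}\}.
\]
(ii) If $\gamma<2-4/q$ and $M\to\infty$ at any rate, then for every $(f_0,\pi)\in\mathcal P$,
\[
\hat\theta-\theta_0=\frac1n\sum_{i=1}^n\psi(O_i)+o_p(n^{-1/2}).
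\]
Thus $\sqrt n(\hat\theta-\theta_0)\to N(0,V)$ in distribution and $\hat\theta$ is semiparametrically efficient. Moreover, $\hat V\to V$ in probability.
\end{theorem}

For a proportion, or any $U$ with all moments, $q$ may be taken arbitrarily large in cases (b) and (c) of Lemma \ref{lem:stab}, and also when $c\ge1/2$. Efficiency is then available in the whole range $\gamma<2$. The following theorem shows that neither the threshold nor the exponent can be improved.

\begin{theorem}\label{thm:lower}
Let $U(y)=y_2$. Suppose that some pattern in $\mathcal R$ contains $1$ but not $2$, that case (a) or (b) of Lemma \ref{lem:stab} applies, and that $C_0$ is large enough in terms of $(p,c,q)$. Then, for every $s>\rho$ and every sequence of estimators $\tilde\theta_n$,
\[
\liminf_{n\to\infty}\ \sup_{(f_0,\pi)\in\mathcal P}\pr(|\tilde\theta_n-\theta_0|\ge n^{-s})\ge1/2 .
\]
Furthermore, $\limsup_n\pr(|\tilde\theta_n-\theta_0|\ge n^{-s})\ge1/2$ for some $(f_0,\pi)\in\mathcal P$ that does not depend on $n$.
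\end{theorem}

In this setting $\mathcal P$ contains a normal location model, which gives the usual lower bound of order $n^{-1/2}$. The two theorems therefore show that the minimax risk is
\[
n^{-\min(1/2,\,\rho)+o(1)}.
\]
If $\gamma>2-4/q$, every estimator fails to be $\sqrt n$-consistent at some fixed member of $\mathcal P$. For any $\gamma>0$ this happens when $q$ is close enough to $2$. When $\gamma\le2$, the densities in the proof and their approximants are mixtures with identity covariance. They are bounded, so (\textit{A2}) also bounds the weighted $L_1$ error used by \citet{SK}. The obstruction is thus present in their common-covariance model.

\section{Extension}\label{sec:ext}

Now let $\theta_0$ be an interior point of a compact set $\Theta\subset\mathbb R^m$, defined by $\Psi(\theta_0)=0$. Here $\Psi(\theta)=E\{U(\theta;Y)\}$ and $U$ takes values in $\mathbb R^m$. We replace (\textit{A3}) by the following.
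\begin{itemize}
\item[](\textit{A5}) $\sup_\theta\|U(\theta;\cdot)\|_{0,q}\le C_0$, and $\|U(\theta;\cdot)-U(\theta_0;\cdot)\|_{0,2}\to0$ as $\theta\to\theta_0$.
\item[](\textit{A6}) $\Psi$ is continuous and vanishes only at $\theta_0$, and $\Psi(\theta)=\Gamma(\theta-\theta_0)+O(|\theta-\theta_0|^2)$ with $\Gamma$ nonsingular.
\end{itemize}
The function $U$ need not be differentiable in $\theta$, so quantiles are included.

Let $\theta^{(0)}$ minimize $|\int[U(\theta;\cdot)]_T\hat f|$ over $\Theta\cap n^{-1}\mathbb Z^m$, with coordinatewise truncation. For $1\le j\le m$, obtain $\theta^{(j)}$ by adding $\epsilon$ to the $j$th coordinate of $\theta^{(0)}$. Apply \eqref{est} to each coordinate of $U(\theta^{(j)};\cdot)$ and call the resulting vector $\hat\Psi_j$. Let $\hat\Gamma$ have columns $(\hat\Psi_j-\hat\Psi_0)/\epsilon$, and put $\check\theta=\theta^{(0)}-\hat\Gamma^{-1}\hat\Psi_0$.

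\begin{theorem}\label{thm:ee}
Assume (\textit{A1}), (\textit{A2}) and (\textit{A4})--(\textit{A6}), with $\gamma<2-4/q$ and $M\to\infty$. Let $\psi(O)=E\{A_\pi^{-1}U(\theta_0;\cdot)\mid O\}$. Then
\[
\check\theta-\theta_0=-\frac1n\sum_{i=1}^n\Gamma^{-1}\psi(O_i)+o_p(n^{-1/2}),
\]
so $\check\theta$ is asymptotically normal and semiparametrically efficient.
\end{theorem}

\section{Discussion}\label{sec:disc}

Gaussian mixture approximation supports efficient inference without a response model when $\gamma<2-4/q$, and in general it cannot support $\sqrt n$-inference when $\gamma>2-4/q$. The results have some limitations. Our estimator shows what is statistically attainable, but it is not a practical algorithm: it has exponentially many controls, and the C-step is an infinite-dimensional convex program. The calibration is specific to $U$ and uses $c$ and $q$. We prove no limit law for the uncalibrated estimator selected by BIC. At $\gamma=2-4/q$ a logarithmic gap remains. Finally, outside the cases of Lemma \ref{lem:stab}, (\textit{A4}) is an assumption, and we have not determined the minimax rate without it.

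\appendix
\section*{Appendix}

Throughout, $C$ is a constant that may change from line to line, and $n$ is large. Let $P_g$ be the law of $O$ under density $g$ and the true $\pi$. It has density $\pi_r(y_r)g_r(y_r)$. Write $P_0=P_{f_0}$ and $\hat P=P_{\hat f}$. By restricting to complete records, and by data processing,
\begin{equation}\label{hell}
cH^2(f,g)\le H^2(P_f,P_g)\le H^2(f,g).
\end{equation}
Suppose $H(P,Q)\le\delta$ and $|F|\le b$. The identity $x-z=2\sqrt z(\sqrt x-\sqrt z)+(\sqrt x-\sqrt z)^2$ and the triangle inequality give, respectively,
\begin{equation}\label{cm}
|PF-QF|\le2\delta(QF^2)^{1/2}+b\delta^2,\qquad(PF^2)^{1/2}\le(QF^2)^{1/2}+b\delta .
\end{equation}

\section{Proof of Lemma \ref{lem:stab}}

(a) The operator $I-A_\pi=\sum_{r\ne[p]}\pi_r(I-E_r)$ has norm at most $1-c$ on $L_2$ and at most $2(1-c)$ on $L_\infty$. By the Riesz--Thorin theorem its norm on $L_q$ is at most $(1-c)2^{1-2/q}<1$. The Neumann series bounds $A_\pi^{-1}$.

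(b) List the patterns as $r_1\subset r_2\subset\cdots$, and put $\Delta_1=E_{r_1}$ and $\Delta_j=E_{r_j}-E_{r_{j-1}}$. These are mutually orthogonal projections with sum $I$. The function $s_j=1-\sum_{i<j}\pi_{r_i}\ge c$ depends only on $Y_{r_{j-1}}$, with $s_1=1$, so it commutes with $\Delta_j$. Since $A_\pi=\sum_js_j\Delta_j$, its inverse is $\sum_js_j^{-1}\Delta_j$, which has norm at most $2|\mathcal R|/c$ on $L_q$.

(c) Coordinatewise increasing transformations do not change the operators $E_r$, so we may take $f_0=e^w\varphi_\Sigma$. Let $E_r^\circ$ denote conditional expectation under $\varphi_\Sigma$, for any $r\subseteq[p]$. The conditional density ratio $Z=e^w/E_r^\circ e^w$ satisfies $|\log Z|\le C+\Lambda|Y-E_r^\circ Y|$. Under $\varphi_\Sigma$ the vector $Y-E_r^\circ Y$ is normal and independent of $Y_r$. So all conditional moments of $Z$ and $1/Z$ are bounded. By H\"older's inequality, for $\lambda>1$ and $g\ge0$,
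\begin{equation}\label{comp}
E_rg\le C_\lambda(E_r^\circ g^\lambda)^{1/\lambda},\qquad E_r^\circ g\le C_\lambda(E_rg^\lambda)^{1/\lambda}.
\end{equation}

We use the hypercontractive inequality of \citet{Ne}: if jointly normal vectors $X,X'$ have canonical correlations at most $\varrho$, then $\|E\{F(X)\mid X'\}\|_{L_a}\le\|F(X)\|_{L_{a_0}}$ for $a>1$ and $a_0=1+\varrho^2(a-1)$. Take $a=q/2$, subsets $r,s$, and $t=r\cap s$. Apply the inequality to $Y_{s\setminus t}$ and $Y_{r\setminus t}$ given $Y_t$. Here $\varrho<1$ because $\Sigma$ is nonsingular, so we can choose $\lambda>1$ with $b=\lambda^2a_0<a$. Together with \eqref{comp}, this gives
\[
E_t(E_rE_sg)^a\le C\{E_t^\circ(E_r^\circ E_s^\circ g^\lambda)^a\}^{1/\lambda}
\le C(E_t^\circ g^{\lambda a_0})^{a/(\lambda a_0)}\le C(E_tg^b)^{a/b}.
\]
As $1<b<a$, the inequalities of H\"older and Young give $(E_tg^b)^{1/b}\le\eta(E_tg^a)^{1/a}+C_\eta E_tg$. Hence, for every $\eta>0$,
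\begin{equation}\label{absorb}
\|E_rE_sg\|_{0,a}\le\eta\|g\|_{0,a}+C_\eta\|E_{r\cap s}g\|_{0,a}.
\end{equation}

Now let $h\in L_q(f_0)$, $v=A_\pi h$ and $g=h^2$. Multiply $v=\sum_s\pi_sE_sh$ by $h$ and apply $E_r$. A term with $s\supseteq r$ becomes $E_r\{\pi_s(E_sh)^2\}\ge0$, and the term $s=[p]$ is at least $cE_rg$. Applying the Cauchy--Schwarz inequality to the remaining terms, we get
\[
c(E_rg)^{1/2}\le(E_rv^2)^{1/2}+\sum_{s\not\supseteq r}(E_rE_sg)^{1/2}.
\]
In this sum $|r\cap s|<|r|$, and the sum is empty for $r=\emptyset$. By \eqref{absorb} and induction on $|r|$, for every $\eta>0$ we have $\|E_rg\|_{0,a}\le\eta\|g\|_{0,a}+C_\eta\|v\|_{0,q}^2$. Taking $r=[p]$ and $\eta=1/2$ gives $\|h\|_{0,q}\le C\|A_\pi h\|_{0,q}$, uniformly over $\Pi$.

For $\tau\in[0,1]$, the operator $(1-\tau)I+\tau A_\pi$ also comes from a mechanism in $\Pi$, so it obeys the same bound. The method of continuity \citep[Theorem 5.2]{GT} states that, along a segment of operators uniformly bounded below, one endpoint is onto if the other is. Thus $A_\pi$ maps $L_q(f_0)$ onto itself, and (\textit{A4}) follows.\qed

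\section{Proof of Lemma \ref{lem:pilot}}

If $|\mu|\le B$, then $|y|^2/(2B^3)\le|y-\mu|^2/(2B)+1$. So every member of every $\mathcal N_G$ lies between $n^{-2}\varphi_\circ$ and $eB^{2p}\varphi_\circ$. The log ratio of two such densities, or of their marginals, is therefore bounded in absolute value by $L=C\ell^2\ge2$.

Let $G^\circ=\lceil n^{\gamma/(2+\gamma)}\rceil$. By (\textit{A2}), some $g^\circ\in\mathcal N_{G^\circ}$ has $H(f_0,g^\circ)\le\delta=Cn^{-1/(2+\gamma)}$. For $g\in\mathcal N_G$, put $D(O)=\log\{g_R(Y_R)/g_R^\circ(Y_R)\}$ and
\[
K=-P_{g^\circ}D=P_{g^\circ}(e^D-1-D).
\]
This is a Kullback--Leibler divergence, so $K\ge cH^2(g,g^\circ)$ by \eqref{hell}. Since $e^x-1-x\ge x^2/(2+|x|)$, we have $P_{g^\circ}D^2\le2LK$. Then \eqref{cm} gives
\[
P_0D\le-K/2+5L\delta^2,\qquad P_0D^2\le4LK+2L^2\delta^2 .
\]
With $\lambda=1/(16L)$, it follows that $P_0e^{\lambda D}\le1+\lambda P_0D+\lambda^2P_0D^2\le\exp(-\lambda K/4+\delta^2)$. By Markov's inequality and a union bound,
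\[
\sum_{i>N}D(O_i)\le-n_0K/4+(n_0\delta^2+G\ell^3)/\lambda\qquad\text{for all }G\le n,\ g\in\mathcal N_G,
\]
except with probability at most $\sum_G|\mathcal N_G|e^{-G\ell^3}\le n^{-3}$. At $(\hat G,\hat f)$ the left side is at least $(\hat G-G^\circ)\ell^6$. As $\ell^3/\lambda\le\ell^6$, we obtain
\[
cH^2(\hat f,g^\circ)\le4\delta^2/\lambda+4G^\circ\ell^6/n_0\le C\ell^7n^{-2/(2+\gamma)}=o(\epsilon^2).
\]
Since also $\delta=o(\epsilon)$, the lemma follows.\qed

\section{Proof of Theorem \ref{thm:main}}

Let $\mathcal E=\{H(\hat f,f_0)\le\epsilon\}$. Since $|\hat\theta|\le3T\le3n$, Lemma \ref{lem:pilot} shows that its complement contributes $O(n^{-2})$ to the risk. We condition on a pilot sample in $\mathcal E$. All bounds below are uniform over such samples. Write $\mathbb E_t$ for expectation given also $O_1,\ldots,O_{t-1}$, which determine $h_t$ and $W_t$. From \eqref{tune},
\[
T^q\epsilon^2=1,\qquad\ell^4T\epsilon\to0,\qquad n\epsilon^2\ge1,\qquad(n\epsilon^2)^{-1/\gamma}\le\epsilon .
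\]
Put $e_t=\hat A_\pi h_t-\bar U$ and $\bar e=N^{-1}\sum_te_t$.

\medskip\noindent\textit{Step 1: approximate solutions of $\hat A_{\pi'}h=\bar U$.}
We first show that, for bounded $v$,
\begin{equation}\label{cond}
\|\hat E_rv-E_rv\|_{0,2}\le6\|v\|_\infty\epsilon .
\end{equation}
Let $\delta(y_r)^2$ be the integral of $(\hat f^{1/2}-f_0^{1/2})^2$ over the coordinates outside $r$. The integral of $(v-\hat E_rv)(f_0-\hat f)$ over those coordinates is $(E_rv-\hat E_rv)f_{0,r}$. Hence
\[
|E_rv-\hat E_rv|f_{0,r}\le2\|v\|_\infty(2\delta f_{0,r}^{1/2}+\delta^2).
\]
Where $\delta\le f_{0,r}^{1/2}$, this gives $|E_rv-\hat E_rv|f_{0,r}^{1/2}\le6\|v\|_\infty\delta$. Elsewhere the same bound is trivial. Squaring and integrating proves \eqref{cond}.

If $\|F\|_{0,q}\le C$, then $\|F-[F]_T\|_{0,2}\le CT^{1-q/2}=CT\epsilon$. By \eqref{cm}, also $\|[F]_T\|_q^q\le2\|F\|_{0,q}^q+2T^q\epsilon^2\le C$, so $[F]_T\in\mathcal H$. In particular,
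\[
\|\bar U\|_q\le C,\qquad\|e_t\|_q\le2\ell,\qquad\|e_t\|_\infty\le2T .
\]
For $\pi'\in\Pi$ and $|v|\le T$, write
\[
\hat A_{\pi'}v-\bar U=(\hat A_{\pi'}-A_{\pi'})v+A_{\pi'}(v-A_{\pi'}^{-1}U)+(U-\bar U).
\]
The left side is bounded by $2T$, so \eqref{cm} and \eqref{cond} yield
\begin{equation}\label{resid}
\|\hat A_{\pi'}v-\bar U\|_2\le\|v-A_{\pi'}^{-1}U\|_{0,2}+CT\epsilon .
\end{equation}
By (\textit{A3})--(\textit{A4}), the choice $v=[A_{\pi'}^{-1}U]_T$ lies in $\mathcal H$ and makes the right side at most $CT\epsilon$.

\medskip\noindent\textit{Step 2: the value of the C-step.}
For each control, \eqref{size} gives
\begin{equation}\label{level}
T\epsilon u^{1/q}=(\epsilon^2)^{1/2-1/q}u^{1/q}\le u^{1/2},\qquad\text{and so}\qquad T\epsilon\|k\|_2\le u .
\end{equation}
By Step 1, $\sup_{h\in\mathcal H}F_t(h,\pi')\ge-C\sum_kW_t(k)u$ for every $\pi'\in\Pi$.

We apply the minimax theorem of \citet{Fan}. It states that $\max_h\inf_{\pi'}F=\inf_{\pi'}\max_hF$ whenever $F$ is concave and upper semicontinuous in $h$ on a compact convex set, and convex in $\pi'$ on a convex set. The set $\mathcal H$ is convex, closed and bounded in $L_2(\hat f)$, hence weakly compact. The function $F_t$ is affine in $\pi'$. It is concave in $h$, because its only quadratic term is a negative multiple of $\ip{\hat A_{\pi'}h}h$. Being also norm continuous, it is weakly upper semicontinuous. So the theorem applies. Allowing for the tolerance in the C-step and evaluating at the true $\pi$, we get
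\begin{equation}\label{game}
\sum_kW_t(k)\ip{e_t}k\ge-C\sum_kW_t(k)u .
\end{equation}

\medskip\noindent\textit{Step 3: every control is balanced.}
By \eqref{size}, $\|k\|_{2q/(q-2)}\le\|k\|_2^{1-2/q}\|k\|_\infty^{2/q}\le u^{1/2}$. The inequalities of H\"older and Jensen then give $\hat P(h_t^*k^*)^2\le\ell^2u$. Also $\hat P(h_t^*k^*)=\ip{\hat A_\pi h_t}k$ and $|h_t^*k^*|\le Tu^{1/q}$. By \eqref{hell}, \eqref{cm} and \eqref{level}, the imbalance $x_t=x_t(k)$ satisfies
\begin{equation}\label{mom}
|\mathbb E_tx_t+\ip{e_t}k|\le3\ell u,\qquad\mathbb E_tx_t^2\le9\ell^2u .
\end{equation}

Define
\[
S_t=\sum_ke^{-(n+t)u\ell^3}\prod_{i\le t}(1+x_i+x_i^2)>0 .
\]
There are at most $\exp(Cnu_j\ell^2)$ controls at level $u_j$, with $nu_j\ge1$ and $J\le C\ell$. Hence $S_0\le1$. By \eqref{game} and \eqref{mom},
\[
\mathbb E_tS_t\le\sum_kW_t(k)\{1+(C+3\ell+9\ell^2)u\}\le\sum_kW_t(k)e^{u\ell^3}=S_{t-1},
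\]
so $ES_N\le1$. Since $1+x+x^2\ge e^{x-x^2}$ for all real $x$, each control satisfies $\sum_t(x_t-x_t^2)\le\log S_N+2nu\ell^3$. Combining this with \eqref{mom},
\[
-\sum_t\ip{e_t}k\le3N\ell u+\Big|\sum_t(x_t-\mathbb E_tx_t)\Big|+\sum_tx_t^2+S_N+2nu\ell^3 .
\]
The martingale term has expectation at most $3\ell(Nu)^{1/2}$. Since $nu\ge1$, we conclude that
\begin{equation}\label{bal}
E\Big(-\frac1N\sum_t\ip{e_t}k\Big)_+\le C\ell^3u .
\end{equation}
Controls of the first two kinds occur with both signs, so for them $E|\ip{\bar e}k|\le C\ell^3u$. For the second and third kinds, \eqref{bal} gives
\begin{equation}\label{self}
E|\ip{\bar e}{b_l}|+E\Big(\frac1N\sum_t\ip{e_t}{h_t}\Big)_+\le C\ell^4T\epsilon\to0\qquad(l\le n).
\end{equation}

\medskip\noindent\textit{Step 4: the bias.}
Let $d$ be one of the functions of unit norm that define the controls of the first kind at level $u$, and put $z=u^{1/2}d$. With $q'=q/(q-1)$ we have $|z-[z]_1|^{q'}\le z^2$. Therefore $|\ip{\bar e}{z-[z]_1}|\le2\ell u^{1-1/q}$, and \eqref{bal} gives
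\begin{equation}\label{unit}
E|\ip{\bar e}d|\le C\ell^3u^{1/2-1/q}.
\end{equation}

By (\textit{A2}), choose $g_j\in\mathcal N_{G_j}$ with $H(f_0,g_j)\le C\{(nu_j)^{-1/\gamma}+n^{-1}\}$, and set $g_{-1}=\hat f$. Then $H(g_0,g_{-1})\le C\epsilon$, and
\[
f_0-\hat f=2\hat f^{1/2}\sum_{j=0}^J(g_j^{1/2}-g_{j-1}^{1/2})+2\hat f^{1/2}(f_0^{1/2}-g_J^{1/2})+(f_0^{1/2}-\hat f^{1/2})^2 .
\]
Integrate this against $\bar e$. The last term contributes at most $2T\epsilon^2$. The middle term contributes at most $C\ell(n^{-1/\gamma}+n^{-1})$, because $u_J>1/2$. By \eqref{unit}, the $j$th summand contributes in expectation at most $C\ell^3H(g_j,g_{j-1})u_j^{1/2-1/q}$. For $j=0$ this is at most $C\ell^3T\epsilon^2$. For $j\ge1$, note that $(nu)^{-1/\gamma}u^{1/2-1/q}$ is monotone in $u\in[\epsilon^2,1]$, and is thus at most $\max(T\epsilon^2,n^{-1/\gamma})$.

Also $n^{-1}\le T\epsilon^2$ and $|\int(U-\bar U)f_0|\le CT^{1-q}=CT\epsilon^2$. Summing over $j$ and using \eqref{bias}, we find
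\begin{equation}\label{decomp}
\hat\theta-\theta_0=\frac1N\sum_t(\tilde h_t-P_0h_t^*)+\zeta_n,\qquad E|\zeta_n|\le C\ell^4(\epsilon^{2-2/q}+n^{-1/\gamma}).
\end{equation}
By \eqref{tune}, $E|\zeta_n|\le C(\ell^{12}n^{-\rho}+\ell^{-1}n^{-1/2})$.

\medskip\noindent\textit{Step 5: the variance, and part (i).}
For bounded $v$,
\[
c\|h_t-v\|_2^2\le\ip{\hat A_\pi(h_t-v)}{h_t-v}=\ip{e_t}{h_t-v}-\ip{\hat A_\pi v-\bar U}{h_t-v}.
\]
It follows that
\begin{equation}\label{coer}
c\|h_t-v\|_2^2\le2\ip{e_t}{h_t-v}+c^{-1}\|\hat A_\pi v-\bar U\|_2^2 .
\end{equation}
Taking $v=0$ and using \eqref{self}, we get $N^{-1}\sum_tE\|h_t\|_2^2\le C$. By \eqref{cm}, $P_0(h_t^2)^*\le2\|h_t\|_2^2+2T^2\epsilon^2$, and so
\begin{equation}\label{second}
N^{-1}\sum_tE\{P_0(h_t^2)^*\}\le C .
\end{equation}
The terms $\tilde h_t-P_0h_t^*$ are martingale differences with conditional variance at most $P_0(h_t^2)^*$. Their average therefore has second moment at most $C/N$. With \eqref{decomp}, this proves (i).

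\medskip\noindent\textit{Step 6: part (ii).}
Now $\rho>1/2$, so $\zeta_n=o_p(n^{-1/2})$. Put $\phi=\psi+\theta_0=E(A_\pi^{-1}U\mid O)$. Given $\eta>0$, fix a finite linear combination $v$ of the $b_l$ with $\|v-A_\pi^{-1}U\|_{0,2}\le\eta$. For large $n$ we have $|v|\le T$. By \eqref{resid}, \eqref{self} and \eqref{coer},
\[
\limsup_nN^{-1}\sum_tE\|h_t-v\|_2^2\le\eta^2/c^2 .
\]
Write $h_t^*-\phi=(h_t-v)^*+\{v^*-E(v\mid O)\}+E(v-A_\pi^{-1}U\mid O)$. Then \eqref{cm} and \eqref{cond} give
\[
\{P_0(h_t^*-\phi)^2\}^{1/2}\le\|h_t-v\|_2+CT\epsilon+\eta .
\]
By \eqref{second}, $N^{-1}\sum_tE\{\tilde h_t-h_t^*(O_t)\}^2\le C/M$. Since $\eta$ is arbitrary and $M\to\infty$,
\begin{equation}\label{conv}
N^{-1}\sum_tE\{\tilde h_t-\phi(O_t)\}^2\to0 .
\end{equation}
By orthogonality of martingale differences, the average in \eqref{decomp} equals $N^{-1}\sum_{t\le N}\psi(O_t)+o_p(n^{-1/2})$. The difference between the averages of $\psi$ over $N$ and over $n$ records has variance $V(N^{-1}-n^{-1})=o(n^{-1})$. This proves the expansion. Consistency of $\hat V$ follows from \eqref{conv} and the law of large numbers.\qed

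\section{Proof of Theorem \ref{thm:lower}}

Take $y_3,\ldots,y_p$ to be standard normal and independent of everything else. Use only the complete pattern and one pattern containing $1$ but not $2$. This reduces the construction to $p=2$, with $y_1$ always observed. Assumption (\textit{A4}) holds for every density by Lemma \ref{lem:stab}.

Choose $\mu>0$, $\alpha\ge0$, $0\le\beta<\mu/q$ and $\eta\in(0,1)$ with
\begin{equation}\label{par}
2\alpha+\mu>2/\gamma,\qquad\frac{\alpha+\mu-\beta}{1+\mu-\eta}<s .
\end{equation}
If $\rho=2(1-1/q)/(2+\gamma)$, take $\alpha=0$ and $(\mu,\beta,\eta)$ close to $(2/\gamma,2/(q\gamma),0)$. Otherwise take $\alpha=1/\gamma$, $\beta=0$, and $\mu,\eta$ small.

\medskip\noindent\textit{Step 1: the distributions.}
For $j\ge j_0$, let $\sigma_j=j2^j$. Block $j$ is the interval $[8^j,8^j+\sigma_j)$. Divide it into $2^j$ cells $I_{ji}$ of length $j$, with midpoints $z_{ji}$. Put $m_j=2^{-\mu j}$, $a_j=2^{-\alpha j}$ and $\tau_j=2^{\beta j}$. With $\varphi$ the standard normal density and signs $\xi_{ji}=\pm1$, define
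\begin{align*}
D_j(y)&=a_jm_j2^{-j}\sum_i\varphi(y_1-z_{ji})\,\varphi(y_2-\xi_{ji}\tau_j),\\
K_j(y)&=\frac{m_j}{2\sigma_j}\,\varphi\Big(\frac{y_1-8^j}{\sigma_j}\Big)\{\varphi(y_2-\tau_j)+\varphi(y_2+\tau_j)\},
\end{align*}
except that $K_j=0$ when $\alpha=0$. Let
\[
f_0(y)=m_0\varphi(y_1)\varphi(y_2)+\sum_{j\ge j_0}\{K_j(y)+D_j(y)\},
\]
where $m_0$ makes the total mass one. A record is complete with probability $\varpi_{ji}\in[c,1]$ if $y_1\in I_{ji}$, and with probability one outside the blocks. Then (\textit{A1}) holds. Since $\sum_jm_j\tau_j^q<\infty$, so does (\textit{A3}) when $j_0$ is large.

\medskip\noindent\textit{Step 2: verification of (A2).}
For $\sigma_j\ge2$ we have $(y_1-8^j)^2/(2\sigma_j^2)\le(y_1-z_{ji})^2/4+1$. Hence $\sum_i\varphi(y_1-z_{ji})\le C\varphi\{(y_1-8^j)/\sigma_j\}$. When $\alpha>0$, this gives $D_j\le Cja_jK_j$ and
\[
\int\{(K_j+D_j)^{1/2}-K_j^{1/2}\}^2\le\int D_j^2/K_j\le Cja_j^2m_j .
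\]
Given $G$, let $2^{\nu+2}\le G<2^{\nu+3}$ and $\lambda=1+2\alpha/\mu$. Keep the first component of $f_0$, the $D_j$ with $j\le\nu$, and the $K_j$ with $j\le\lambda\nu$. Normalize the result to a density $g$. For large $G$, it has at most $G$ components, and its parameters are bounded by a fixed power of $G$.

The function $(\sqrt x-\sqrt z)^2$ is subadditive in $(x,z)$, and normalizing at most doubles the distance. Therefore
\[
H^2(f_0,g)\le C\sum_{\nu<j\le\lambda\nu}ja_j^2m_j+C\sum_{j>\lambda\nu}m_j\le C\nu2^{-(2\alpha+\mu)\nu}.
\]
By \eqref{par}, (\textit{A2}) holds with constant $1$ for all $G\ge G_*$, where $G_*$ does not depend on $j_0$. For $G<G_*$, use the standard normal density as $g$ and take $j_0$ large. Thus all the pairs of Step 1 lie in $\mathcal P$.

\medskip\noindent\textit{Step 3: the prior.}
Fix an integer $L$ with $\eta(L+1)>1$, and distinct points $v_0,\ldots,v_L\in[c,1]$. The Vandermonde matrix is invertible, so there are $\chi_l\in[-1,1]$ with
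\begin{equation}\label{match}
\bar\chi=\frac1{L+1}\sum_l\chi_l>0,\qquad\sum_l\chi_lv_l^k=0\quad(1\le k\le L).
\end{equation}
Draw independent uniform signs $\omega_j$. Given these, draw the pairs $(\varpi_{ji},\xi_{ji})$ independently, with $\varpi_{ji}$ uniform on $\{v_0,\ldots,v_L\}$ and $E(\xi_{ji}\mid\varpi_{ji}=v_l,\omega_j)=\omega_j\chi_l$. This prior does not depend on $n$.

\medskip\noindent\textit{Step 4: one block cannot be tested.}
Given $n$, let $j$ be the smallest integer with $2^{(1+\mu-\eta)j}\ge n$. Condition on the variables of all other blocks. The bounds below are uniform in them.

Replace each factor $\varphi(y_1-z_{ji})$ in $D_j$ by its normalized restriction to $I_{ji}$. This changes the law of the sample by at most $2ne^{-j^2/8}=o(1)$ in total variation. After the change, the law of $y_1$ is still free of the prior variables. Each component other than those of $K_j$ and $D_j$ is centred at least $j$ standard deviations away from block $j$. So each cell has probability at most $2m_j2^{-j}+e^{-j^2/2}\le Cm_j2^{-j}$. The probability that some cell of block $j$ receives more than $L$ records is at most
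\[
2^j(Cnm_j2^{-j})^{L+1}\le C2^{j-\eta(L+1)j}=o(1).
\]

The likelihood of a record outside block $j$ does not involve the variables of that block. For a record in $I_{ji}$, it has the form $(1-\varpi_{ji})F_1(y_1)$ if $y_2$ is missing, and $\varpi_{ji}\{F_2(y)+\xi_{ji}F_3(y)\}$ otherwise, with fixed functions $F_1,F_2,F_3$. Since $\xi_{ji}^2=1$, a cell with at most $L$ records contributes $Q_0(\varpi_{ji})+\xi_{ji}Q_1(\varpi_{ji})$. Here $Q_0$ and $Q_1$ are polynomials of degree at most $L$. Moreover $Q_1(0)=0$, because $\xi_{ji}$ enters only through complete records. By \eqref{match}, the prior mean of this contribution does not depend on $\omega_j$.

The cells are independent given $\omega_j$. Hence the marginal likelihoods under $\omega_j=1$ and $\omega_j=-1$ agree whenever no cell has more than $L$ records. The two marginal laws of the sample are thus at total variation distance $o(1)$.

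\medskip\noindent\textit{Step 5: conclusion.}
Let $\Delta=a_jm_j\tau_j$. By \eqref{par}, $n^s\Delta\to\infty$. With $\theta^\circ$ determined by the other blocks,
\[
\theta_0=\theta^\circ+\Delta2^{-j}\sum_i\xi_{ji}=\theta^\circ+\Delta\{\omega_j\bar\chi+o_p(1)\}.
\]
Outside an event of probability $o(1)$, the inequality $|\tilde\theta_n-\theta_0|<n^{-s}$ forces $\tilde\theta_n-\theta^\circ$ to have sign $\omega_j$. By Step 4, this has probability at most $1/2+o(1)$. So the prior mean of $\pr(|\tilde\theta_n-\theta_0|\ge n^{-s})$ is at least $1/2-o(1)$, which is the first claim. By the reverse Fatou lemma, the prior mean of the upper limit of this probability is at least $1/2$. This gives the second claim.\qed

\section{Proof of Theorem \ref{thm:ee}}

On $\mathcal E$, \eqref{cm} and (\textit{A5}) give $\sup_\theta|\int[U(\theta;\cdot)]_T\hat f-\Psi(\theta)|\le C\epsilon$. Comparing $\theta^{(0)}$ with the grid point nearest $\theta_0$ shows that $|\Psi(\theta^{(0)})|\le C\epsilon$. By (\textit{A6}), $|\theta^{(j)}-\theta_0|\le C\epsilon$ for $0\le j\le m$.

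Given the pilot sample, $U_n=U(\theta^{(j)};\cdot)$ is a fixed function whose coordinates satisfy (\textit{A3}). Steps 1--5 of the proof of Theorem \ref{thm:main} therefore apply to it. In Step 6, choose $v$ for $U(\theta_0;\cdot)$. The only change is an extra term $c^{-1}\|U_n-U(\theta_0;\cdot)\|_{0,2}$ in the bound from \eqref{resid}, and this tends to zero uniformly on $\mathcal E$. As $\epsilon^2=o(n^{-1/2})$, we obtain
\[
\hat\Psi_j=\Gamma(\theta^{(j)}-\theta_0)+\frac1n\sum_{i=1}^n\psi(O_i)+o_p(n^{-1/2}).
\]
Hence $\hat\Gamma=\Gamma+o_p(n^{-1/2}/\epsilon)$ and $\hat\Psi_0=O_p(\epsilon)$. So $\hat\Gamma$ is invertible with probability tending to one, and $\hat\Gamma^{-1}\hat\Psi_0=\Gamma^{-1}\hat\Psi_0+o_p(n^{-1/2})$. Substituting into the definition of $\check\theta$ gives the expansion. By the chain rule, $-\Gamma^{-1}\psi$ is the efficient influence function for $\theta_0$.\qed

\end{document}
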